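\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\NE}{\mathbb{NE}(\mathcal{F})}
\newcommand{\ENE}{\mathbb{ENE}(\mathcal{F})}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\ulam}{\underline{\lambda}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Pairwise Comparison Dynamics With Erlang Clocks:\\
A Short Convergence Proof and a Corrected Rate Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population game with Erlang clocks, an agent passes through $m$ exponential stages of rate $\lambda$ between consecutive strategy revisions. Kara, Martins and Arcak stated two convergence theorems for the resulting mean dynamics under pairwise comparison protocols. One concerns potential games. The other concerns strictly contractive games, impartial protocols and rates above an explicit threshold. This article treats both settings with one identity and one integrability criterion. For potential games, we recover their theorem with a stronger conclusion. For strictly contractive games, a rock-paper-scissors example with $m=4$ shows that their theorem is false as stated. We give a short proof of convergence for impartial protocols above a corrected threshold, which involves the game's cocoercivity constant. The original statement follows whenever the skew-symmetric part of the game's Jacobian obeys an explicit bound.
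\end{abstract}

\section{Introduction}

A population game describes a large group of anonymous agents whose payoffs depend on how the group is distributed over finitely many strategies \cite{SandholmBook}. A random clock tells each agent when to reconsider its choice, and a revision protocol tells it how. The basic question is whether the distribution approaches the Nash equilibria. For Poisson clocks and pairwise comparison protocols, it does so in potential games \cite{SandholmPot,SandholmPC} and, if the protocol is impartial, in contractive games \cite{HS}.

\subsection{Erlang Clocks And Existing Results}

Kara, Martins and Arcak \cite{KMA} model strategies that consist of $m$ consecutive tasks, each lasting an exponential time of rate $\lambda$. Their Theorem~1 establishes convergence to the Nash equilibria in potential games. Their Theorem~2, which carries most of the technical work, asserts convergence in strictly contractive games when the protocol is impartial and $\lambda$ exceeds a constant $\ulam$, recalled in \eqref{eq:old}.\footnote{Erlang clocks are also treated in the dissertation \cite{KaraThesis}. Our comparisons refer only to the arXiv text of \cite{KMA}.} We know of no simpler proof or earlier correction of that theorem. In a related model with fixed switching delays, Park \cite{Park} observes oscillations in simulations of a contractive game and restores convergence by tuning the revision rate.

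\subsection{Contributions And Approach}

Theorem~2 of \cite{KMA} cannot be proved as stated, because $\ulam$ does not account adequately for the skew-symmetric part of the game's Jacobian. We prove the following.
\begin{itemize}
\item For potential games and pairwise comparison protocols, the full state converges to the equilibrium set (Theorem~\ref{thm:pot}). This contains Theorem~1 and Corollary~1 of \cite{KMA}, without the concavity that the corollary assumes.
\item For strictly contractive games and impartial protocols, the same holds if $\lambda>\lambda^*$, with $\lambda^*$ given in \eqref{eq:new} (Theorem~\ref{thm:con}). For symmetric Jacobians $\lambda^*=\ulam/2$, and $\lambda^*\leq\ulam$ as long as the skew-symmetric part is moderate (Corollary~\ref{cor:old}).
\item The condition $\lambda>\ulam$ is insufficient already for three strategies and $m=4$ (Theorem~\ref{thm:cex}). The same example shows that the game-dependent square root in $\lambda^*$ has the right order of growth.
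\end{itemize}

The simplification comes from aiming at a weaker intermediate goal: we only show that the velocity of the population state is square integrable. The storage function of Smith \cite{Smith} and Hofbauer and Sandholm \cite{HS}, familiar from passivity theory \cite{FS,PMS}, then suffices without modification. The argument in \cite{KMA} adds to it a quadratic term obtained from a Lyapunov equation, tunes the weight of that term, introduces further auxiliary states, and needs the zero set of the dissipation rate. None of these steps is required here. We do retain from \cite{KMA} the linear system \eqref{eq:lin}, the use of its $H_\infty$ norm, and the appeal to Barbalat's lemma. Every fact that we take from these works is proved below.

\section{Overview of the Model}

We use the setting of \cite{KMA}. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\one$ is the vector of ones.

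\subsection{Population Games}

There are $n\geq2$ strategies. Let $\Delta$ be the probability simplex in $\mathbb{R}^n$, let $T\Delta:=\{\eta\in\mathbb{R}^n \mid \one^T\eta=0\}$, and let $\Pi$ be the orthogonal projection onto $T\Delta$. A game is a continuously differentiable map $\F:\mathbb{R}^n\to\mathbb{R}^n$. Its Nash equilibrium set $\NE$ consists of those $\xi\in\Delta$ for which $\xi_i>0$ implies $\F_i(\xi)=\max_j\F_j(\xi)$.

\begin{definition}
The game $\F$ is potential if $\F=\nabla f$ for some $f:\mathbb{R}^n\to\mathbb{R}$. It is strictly contractive if $-\eta^TD\F(\xi)\eta>0$ for all $\xi\in\Delta$ and all unit vectors $\eta\in T\Delta$. In that case, $\ug$ and $\bar\gamma$ denote the minimum and maximum of this quantity.\footnote{The normalization $\|\eta\|=1$ is implicit in \cite{KMA}, whose proof uses the constants in this sense. Without it, $\ug=0$ and $\ulam$ is undefined.}
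\end{definition}

\subsection{Revision Protocols}

A protocol is a Lipschitz map $\mathcal{T}$ that assigns to a state $\xi$ and a payoff vector $\pi$ a nonnegative $n\times n$ matrix whose rows sum to $\lambda>0$. The largest rate of leaving a strategy is
\begin{equation*}
c:=\max_{i,\ \xi\in\Delta}\ \sum_{j\neq i}\mathcal{T}_{i,j}(\xi,\F(\xi)).
\end{equation*}

\begin{definition}
The protocol is of pairwise comparison (PC) type if, for $i\neq j$, the entry $\mathcal{T}_{i,j}$ depends only on $\pi$ and is positive exactly when $\pi_j>\pi_i$. A PC protocol is impartial if $\mathcal{T}_{i,j}(\xi,\pi)=\phi_j(\pi_j-\pi_i)$ for $i\neq j$, for some functions $\phi_1,\dots,\phi_n$.
\end{definition}

\section{Erlang Dynamics}

In this section, we assume only that the protocol is of PC type, and we reduce convergence to the finiteness of an integral.

\subsection{The State Equations}

Let $x_{i,l}$ be the proportion of agents in stage $l\in\{1,\dots,m\}$ of strategy $i$. We write
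\begin{equation*}
x_l:=(x_{i,l})_{i=1}^n,\qquad \bar x:=\sum_{l=1}^m x_l,\qquad p:=\F(\bar x),
\end{equation*}
and $T_{ij}:=\mathcal{T}_{i,j}(\bar x,p)$. Since the rows of $\mathcal{T}$ sum to $\lambda$, the Erlang evolutionary dynamics model of \cite{KMA} reads
\begin{equation}\label{eq:edm}
\begin{aligned}
\dot x_1&=\lambda(x_m-x_1)+v,\\
\dot x_l&=\lambda(x_{l-1}-x_l),\qquad 2\leq l\leq m,
\end{aligned}
\end{equation}
where $v_i:=\sum_j(x_{j,m}T_{ji}-x_{i,m}T_{ij})$. We consider solutions in the probability simplex $\mathbb{X}\subset\mathbb{R}^{nm}$, which is forward invariant and on which the vector field is Lipschitz. The target set is
\begin{equation*}
\ENE:=\{x\in\mathbb{X}\mid \bar x\in\NE,\ x_l=\bar x/m \text{ for all } l\}.
\end{equation*}
Convergence to a set means that the distance to it tends to zero. Convergence of $x$ to $\ENE$ implies that of $\bar x$ to $\NE$.

Summing \eqref{eq:edm} gives $\dot{\bar x}=v\in T\Delta$. Exchanging the indices in the definition of $v$ gives the identity on which our proofs rest:
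\begin{equation}\label{eq:flow}
u^Tv=\sum_{i,j}x_{i,m}T_{ij}(u_j-u_i),\qquad u\in\mathbb{R}^n.
\end{equation}

\subsection{The Imbalance Between Stages}

As in \cite{KMA}, let $\tilde x$ stack the vectors $\tilde x_l:=x_l-x_m$ for $1\leq l<m$. Subtracting equations in \eqref{eq:edm} yields
\begin{equation}\label{eq:lin}
\dot{\tilde x}=\lambda A\tilde x+Bv,
\end{equation}
where $(A\zeta)_l:=\zeta_{l-1}-\zeta_l-\zeta_{m-1}$ with $\zeta_0:=0$, and $Bv:=(v,0,\dots,0)$. If $\theta^m=1$ and $\theta\neq1$, then $\zeta_l=(\theta^l-1)u$ satisfies $A\zeta=(\theta^{-1}-1)\zeta$ for every $u\in\mathbb{C}^n$. Counting dimensions, these are all the eigenvalues, so $A$ is Hurwitz. Set
\begin{equation*}
\bar\sigma:=\sup_{\omega\in\mathbb{R}}\|(\mathrm{i}\omega I-A)^{-1}B\|.
\end{equation*}
For $m=1$, the vector $\tilde x$ is empty and $\bar\sigma:=0$.

The transfer function of \eqref{eq:lin} has norm at most $\bar\sigma/\lambda$ on the imaginary axis. Let $\|\cdot\|_\tau$ denote the $L^2[0,\tau]$ norm. Plancherel's theorem, applied to $v$ truncated to $[0,\tau]$, gives
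\begin{equation}\label{eq:gain}
\|\tilde x\|_\tau\leq K+\frac{\bar\sigma}{\lambda}\|v\|_\tau,\qquad \tau\geq0,
\end{equation}
where $K<\infty$ is the $L^2[0,\infty)$ norm of $e^{\lambda At}\tilde x(0)$.

\subsection{A Criterion For Convergence}

We use Barbalat's lemma \cite{Khalil}: a uniformly continuous function with a convergent integral over $[0,\infty)$ tends to zero.

\begin{proposition}\label{prop:crit}
Under a PC protocol, $p^Tv\geq0$. If either $p^Tv$ or $\|v\|^2$ is integrable over $[0,\infty)$ along a solution $x$, then $x$ converges to $\ENE$.
\end{proposition}

\begin{proof}
With $u=p$, every term of \eqref{eq:flow} is nonnegative. If $p^Tv=0$, then all terms vanish, which means that
\begin{equation}\label{eq:opt}
x_{i,m}>0\implies p_i=\max_j p_j.
\end{equation}
In turn, \eqref{eq:opt} gives $x_{i,m}T_{ij}=0$ for $i\neq j$, and hence $v=0$. So $v=0$, $p^Tv=0$ and \eqref{eq:opt} are equivalent at every state.

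The solution is Lipschitz in time and $\mathbb{X}$ is compact, so both integrands are uniformly continuous. By Barbalat's lemma, every limit point of $x$ satisfies the three equivalent conditions. In particular $v(t)\to0$, and $\tilde x(t)\to0$ follows from \eqref{eq:lin} because $A$ is Hurwitz. Thus every limit point has $x_l=\bar x/m$ for all $l$, and \eqref{eq:opt} then says that $\bar x\in\NE$.
\end{proof}

\section{Convergence For Potential Games}

As with Poisson clocks \cite{SandholmPot}, the potential increases along solutions. By Proposition~\ref{prop:crit}, nothing more is needed.

\begin{theorem}\label{thm:pot}
For a potential game and a PC protocol, every solution of \eqref{eq:edm} converges to $\ENE$.
\end{theorem}

\begin{proof}
The integral $\int_0^\tau p^Tv\,dt=f(\bar x(\tau))-f(\bar x(0))$ is bounded in $\tau$, so Proposition~\ref{prop:crit} applies.
\end{proof}

\section{Results Under Strictly Contractive Games}

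Let $\F$ now be strictly contractive. The threshold in \cite[Theorem~2]{KMA} is
\begin{equation}\label{eq:old}
\ulam:=2c\bar\sigma\left(\frac{n\bar\gamma}{(m+1)\ug}\right)^{1/2}.
\end{equation}
The constant $\bar\gamma$ depends only on the symmetric part of $D\F$. In its place we use the least $\beta$ such that
\begin{equation}\label{eq:beta}
\|\Pi D\F(\xi)\eta\|^2\leq-\beta\,\eta^TD\F(\xi)\eta
\end{equation}
for all $\xi\in\Delta$ and $\eta\in T\Delta$. This is the differential form of cocoercivity, a standard notion for variational inequalities \cite{ZM}. It imposes no further assumption, because $\beta\leq\max_{\xi\in\Delta}\|D\F(\xi)\|^2/\ug$. Our threshold is
\begin{equation}\label{eq:new}
\lambda^*:=c\bar\sigma\left(\frac{n\beta}{(m+1)\ug}\right)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:con}
For a strictly contractive game, an impartial PC protocol and $\lambda>\lambda^*$, every solution of \eqref{eq:edm} converges to $\ENE$.
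\end{theorem}

\begin{proof}
Let $q:=-v^T\dot p=-v^TD\F(\bar x)v$, so that $q\geq\ug\|v\|^2$. By Proposition~\ref{prop:crit}, it suffices to show that $q$ is integrable. Following \cite{HS}, define $g\in\mathbb{R}^n_{\geq0}$ by
\begin{equation}\label{eq:g}
g_i:=\sum_{k=1}^n\int_0^{p_k-p_i}\phi_k(s)\,ds.
\end{equation}
Then $p_j\geq p_i$ implies $g_j\leq g_i$, and $\dot g_i=\sum_{j\neq i}T_{ij}(\dot p_j-\dot p_i)$. Taking $u=g$ and $u=\dot p$ in \eqref{eq:flow}, we get
\begin{equation}\label{eq:two}
v^Tg\leq0,\qquad x_m^T\dot g=v^T\dot p=-q.
\end{equation}
For $i\neq j$, at most one of $T_{ij}$ and $T_{ji}$ is nonzero, so $T_{ij}+T_{ji}\leq c$. Hence the Cauchy--Schwarz inequality and \eqref{eq:beta} give
\begin{align*}
\|\dot g\|^2&\leq c\sum_{i\neq j}T_{ij}(\dot p_j-\dot p_i)^2
\leq c^2\sum_{i<j}(\dot p_j-\dot p_i)^2\\
&=nc^2\|\Pi\dot p\|^2\leq nc^2\beta q.
\end{align*}
Since $\bar x=mx_m+\sum_{l<m}\tilde x_l$, it follows that
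\begin{align*}
\frac{d}{dt}(\bar x^Tg)&=v^Tg+m\,x_m^T\dot g+\sum_{l<m}\tilde x_l^T\dot g\\
&\leq-mq+C\sqrt{q}\,\|\tilde x\|,
\end{align*}
where $C:=c\sqrt{(m-1)n\beta}$. Put $Q:=(\int_0^\tau q\,dt)^{1/2}$, so that $\|v\|_\tau\leq Q/\sqrt{\ug}$. Integrating over $[0,\tau]$, and using $\bar x^Tg\geq0$, the Cauchy--Schwarz inequality and \eqref{eq:gain}, we obtain
\begin{equation*}
mQ^2\leq\bar x(0)^Tg(0)+CKQ+\frac{C\bar\sigma}{\lambda\sqrt{\ug}}\,Q^2.
\end{equation*}
The last coefficient equals $\sqrt{m^2-1}\,\lambda^*/\lambda$, which is less than $m$. Therefore $Q$ is bounded independently of $\tau$.
\end{proof}

To compare the two thresholds, let $S(\xi)$ and $N(\xi)$ be the symmetric and skew-symmetric parts of $-\Pi D\F(\xi)$ as an operator on $T\Delta$, and set $\kappa:=\max_{\xi\in\Delta}\|N(\xi)\|$.

\begin{corollary}\label{cor:old}
Let the game be strictly contractive with $\beta\leq4\bar\gamma$, which holds in particular if $\kappa^2\leq\bar\gamma\ug$. For an impartial PC protocol and $\lambda>\ulam$, every solution of \eqref{eq:edm} converges to $\ENE$.
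\end{corollary}

\begin{proof}
If $\beta\leq4\bar\gamma$, then $\lambda^*\leq\ulam$ and Theorem~\ref{thm:con} applies. For $\eta\in T\Delta$, we have $\|S\eta\|^2\leq\bar\gamma\,\eta^TS\eta$ and $\|N\eta\|^2\leq(\kappa^2/\ug)\,\eta^TS\eta$. Thus $\sqrt\beta\leq\sqrt{\bar\gamma}+\kappa/\sqrt{\ug}$, which is at most $2\sqrt{\bar\gamma}$ when $\kappa^2\leq\bar\gamma\ug$.
\end{proof}

The Cauchy--Schwarz inequality also gives $\beta\geq\bar\gamma$. So, when $\kappa=0$, we have $\beta=\bar\gamma$ and $\lambda^*=\ulam/2$.

\section{A Rock-Paper-Scissors Counterexample}

We now show that the restriction on $\beta$ cannot be dropped from Corollary~\ref{cor:old}.

\subsection{The Game and the Protocol}

Take $n=3$, $m=4$ and $\lambda=1$. The matrix
\begin{equation*}
R:=\sqrt2\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix}
\end{equation*}
satisfies $R^T=-R$, $R\one=0$ and $R^2=-6\Pi$. For $0<\epsilon\leq10^{-3}$, let
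\begin{equation}\label{eq:ex}
\begin{aligned}
\F(\xi)&:=4(R-\epsilon I)(\xi-\one/3),\\
\phi_j(s)&:=\min\{\max\{s,0\},\,500\epsilon\},\quad j=1,2,3.
\end{aligned}
\end{equation}
On $\Delta$, this is a good rock-paper-scissors game, up to a constant added to all payoffs. The protocol is that of Smith \cite{Smith} with a cap. It is Lipschitz and impartial, and its off-diagonal row sums are at most $1000\epsilon\leq\lambda$, so the diagonal entries that complete it are nonnegative. Direct computation gives
\begin{equation}\label{eq:const}
\bar\gamma=\ug=4\epsilon,\qquad \beta/\ug=1+6/\epsilon^2,\qquad c\leq1000\epsilon.
\end{equation}
A Nash equilibrium $\xi$ satisfies $0\leq(\xi-\one/3)^T\F(\xi)=-4\epsilon\|\xi-\one/3\|^2$. Hence $\NE=\{\one/3\}$.

\begin{theorem}\label{thm:cex}
Let $n=3$, $m=4$ and $\lambda=1$, with the game and protocol in \eqref{eq:ex}. For every sufficiently small $\epsilon>0$, we have $\lambda>\ulam$, and yet some solution of \eqref{eq:edm} satisfies $\|\bar x(t)-\one/3\|\geq\epsilon/20$ for all $t\geq0$.
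\end{theorem}

The proof is in the Appendix, and the idea is as follows. Near the equilibrium, $\bar x$ rotates with angular frequency close to $\sqrt6$. At this frequency, the agents who are about to revise are half a cycle out of phase with the population: $x_4-\one/12\approx-(\bar x-\one/3)/20$. The reversal turns the damping that the protocol normally provides into growth, which balances the contraction of the game at an amplitude of order $\epsilon$.

\subsection{Consequences For the Rate Bound}

Theorem~\ref{thm:cex} contradicts \cite[Theorem~2]{KMA}. The step responsible is the estimate of the cross terms in the proof of \cite[Proposition~2]{KMA}, which requires
\begin{equation*}
2|\delta^TD\F\eta|\leq-\delta^TD\F\delta-\eta^TD\F\eta,\qquad\delta,\eta\in T\Delta.
\end{equation*}
This is valid for a symmetric negative definite form. For \eqref{eq:ex}, however, a unit vector $\eta$ and $\delta=R\eta/\sqrt6$ make the two sides $8\sqrt6$ and $8\epsilon$.

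Reading $\bar\gamma$ as the operator norm of $D\F$ would not repair the statement, since it gives $\ulam=O(\sqrt\epsilon)$ in our example. More generally, by \eqref{eq:const}, no condition $\lambda>c\,\rho(\beta/\ug)$ with $\rho(s)=o(\sqrt s)$ as $s\to\infty$ is sufficient for $n=3$ and $m=4$. In this sense, the factor $(\beta/\ug)^{1/2}$ in \eqref{eq:new} has optimal order.

\section{Conclusion and Open Questions}

Under PC protocols, convergence of the Erlang dynamics follows from the finiteness of one integral. In potential games, the potential bounds that integral. In strictly contractive games with impartial protocols, the classical storage function bounds it when $\lambda>\lambda^*$. The threshold $\ulam$ of \cite{KMA} is sufficient when $\beta\leq4\bar\gamma$, but not in general. In particular, the question raised in \cite{KMA} of whether convergence holds at every revision rate has a negative answer.

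We have not determined the best dependence of the threshold on $n$ and $m$. Our counterexample also relies on a cap, so it leaves open whether $\lambda>\ulam$ suffices for the uncapped Smith protocol. This includes the rock-paper-scissors game simulated in \cite{KMA}, for which $\beta=76\bar\gamma$ and Theorem~\ref{thm:con} requires $\lambda>\sqrt{19}\,\ulam$.

\begin{appendix}

\subsection{Auxiliary Coordinates and Estimates}

This appendix concerns only the example \eqref{eq:ex}. We restrict \eqref{eq:edm} to the states with $\one^Tx_l=1/4$ for all $l$, a condition that is preserved because $\one^Tv=0$. Stage indices are taken modulo $4$, and $\delta_{l1}$ is the Kronecker symbol. Define operators on $T\Delta$ by
\begin{align*}
H_1&:=\tfrac1{20}(17I+3R),& H_2&:=\tfrac1{20}(5I-2R),\\
H_3&:=-\tfrac1{20}(I+R),& H_4&:=-\tfrac1{20}I.
\end{align*}
They sum to $I$. Since $R^2=-6I$ on $T\Delta$, they also satisfy $H_{l-1}-H_l=(H_l-\delta_{l1}I)R$. We use the coordinates
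\begin{equation*}
z:=\bar x-\one/3,\qquad w_l:=x_l-\one/12-H_lz,
\end{equation*}
which lie in $T\Delta$ and obey $\sum_lw_l=0$. Then $\dot z=v$, $\|p\|=4\sqrt{6+\epsilon^2}\,\|z\|$, and \eqref{eq:edm} gives
\begin{equation}\label{eq:w}
\dot w_l=w_{l-1}-w_l+(\delta_{l1}I-H_l)(v-Rz).
\end{equation}

With $g$ as in \eqref{eq:g}, set $V:=x_4^Tg$, and let $\mathbb{K}$ be the set of pairs $(z,w)$ with
\begin{equation*}
\|p\|\leq250\epsilon,\qquad\|w\|\leq\epsilon^{3/2}.
\end{equation*}
All $O(\cdot)$ terms below are uniform on $\mathbb{K}$, with constants independent of $\epsilon$. Since $z=O(\epsilon)$, we have $x_l=\one/12+O(\epsilon)$, so the states in $\mathbb{K}$ belong to $\mathbb{X}$ when $\epsilon$ is small.

\begin{proposition}\label{prop:est}
On $\mathbb{K}$, we have
\begin{align}
\tfrac12\tfrac{d}{dt}\|w\|^2&\leq-\|w\|^2+O(\epsilon^{7/2}),\label{eq:e1}\\
8V&=\|p\|^2+O(\epsilon^3),\label{eq:e2}\\
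\dot V&=-\tfrac1{80}p^Tg-\tfrac\epsilon4\|p\|^2+O(\epsilon^{7/2}),\label{eq:e3}\\
\tfrac16\|p\|^3&\leq-p^Tg\leq\tfrac32\|p\|^3.\label{eq:e4}
\end{align}
\end{proposition}

\begin{proof}
On $\mathbb{K}$ the cap in \eqref{eq:ex} is inactive, and $\one^Tp=0$. Substituting $x_4=\one/12+O(\epsilon)$ in the definition of $v$ gives $v_i=\frac1{12}\sum_j(p_i-p_j)+O(\epsilon^2)$, that is,
\begin{equation}\label{eq:v}
v=p/4+O(\epsilon^2)=Rz+O(\epsilon^2).
\end{equation}
Moreover, $\sum_lw_l=0$ implies
\begin{equation*}
\sum_lw_l^Tw_{l-1}=(w_1+w_3)^T(w_2+w_4)\leq0.
\end{equation*}
Together with \eqref{eq:w} and \eqref{eq:v}, this proves \eqref{eq:e1}.

Next, $g_i=\frac12\sum_j\max\{p_j-p_i,0\}^2$, so
\begin{equation}\label{eq:sumg}
\one^Tg=\tfrac12\sum_{i<j}(p_i-p_j)^2=\tfrac32\|p\|^2.
\end{equation}
As $g\geq0$, this yields $g=O(\epsilon^2)$, then \eqref{eq:e2}, and also the upper bound in \eqref{eq:e4}.

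By \eqref{eq:two}, $\dot V=\dot x_4^Tg-4\epsilon\|v\|^2$. We obtain \eqref{eq:e3} from \eqref{eq:v} and
\begin{equation*}
\dot x_4=-\tfrac1{20}Rz+w_3-w_4=-\tfrac1{80}p+O(\epsilon^{3/2}).
\end{equation*}

Finally, $-3p^Tg=\sum_{i<j}(p_i-p_j)(g_j-g_i)$, and each term is nonnegative. Let $d:=\max_ip_i-\min_ip_i$. The entry of $g$ is zero at a best strategy and at least $d^2/2$ at a worst one, so the sum is at least $d^3/2$. By \eqref{eq:sumg}, $d\geq\|p\|$, which completes \eqref{eq:e4}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cex}}

We use a connectedness argument in the manner of Wa\.zewski \cite{Waz}. Throughout, $\epsilon$ is sufficiently small.

\begin{proof}
By \eqref{eq:old} and \eqref{eq:const}, $\ulam\leq2000\sqrt{3/5}\,\bar\sigma\epsilon<1=\lambda$, because $\bar\sigma$ does not depend on $\epsilon$. Consider the compact set
\begin{equation*}
\mathbb{S}:=\{(z,w)\in\mathbb{K}\mid\epsilon^2\leq8V\leq(200\epsilon)^2\}.
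\end{equation*}
By \eqref{eq:e2}, $\epsilon/2<\|p\|<250\epsilon$ on $\mathbb{S}$, and therefore $\|z\|\geq\epsilon/20$ there. It remains to find a solution that never leaves $\mathbb{S}$.

Call the subsets of $\mathbb{S}$ where $8V=\epsilon^2$ and $8V=(200\epsilon)^2$ its inner and outer faces. The bound on $\|p\|$ that defines $\mathbb{K}$ is strict on $\mathbb{S}$. By \eqref{eq:e1}, $\|w\|$ is strictly decreasing wherever $\|w\|=\epsilon^{3/2}$. Hence a solution can leave $\mathbb{S}$ only through a face.

On the inner face, $\|p\|=\epsilon+O(\epsilon^2)$, so \eqref{eq:e3} and \eqref{eq:e4} give
\begin{equation*}
\dot V\leq\left(\tfrac3{160}-\tfrac14\right)\epsilon^3+O(\epsilon^{7/2})<0.
\end{equation*}
On the outer face, $\|p\|=200\epsilon+O(\epsilon^2)$, so
\begin{equation*}
\dot V\geq200^2\left(\tfrac{200}{480}-\tfrac14\right)\epsilon^3+O(\epsilon^{7/2})>0.
\end{equation*}
Thus a solution that touches a face leaves $\mathbb{S}$ at once.

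Along a ray from the origin in the plane $w=0$, the value of $8V$ passes from $0$ to more than $(200\epsilon)^2$ within $\mathbb{K}$. So $\mathbb{S}$ contains a segment $\Gamma$ with one endpoint on each face. Let $\Gamma_-$ and $\Gamma_+$ be the sets of points of $\Gamma$ whose solutions first leave $\mathbb{S}$ through the inner and the outer face, respectively. These sets are disjoint, and each contains an endpoint.

Both sets are open in $\Gamma$. Indeed, for a solution starting in $\Gamma_+$, there is a time $\tau$, slightly after its exit, such that $8V>\epsilon^2$ on $[0,\tau]$ and $8V>(200\epsilon)^2$ at $\tau$. By continuous dependence, solutions from nearby points of $\Gamma$ satisfy the same inequalities, so they too leave through the outer face. The argument for $\Gamma_-$ is the same with the faces exchanged.

Since $\Gamma$ is connected, it has a point outside $\Gamma_-\cup\Gamma_+$. The solution from that point stays in $\mathbb{S}$ for all $t\geq0$.
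\end{proof}

\end{appendix}

\end{document}
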